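# One Hessian, Three Phases: Exact Learning Curves for Phase Retrieval under Power-Law Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase retrieval with Gaussian inputs whose covariance eigenvalues decay like $i^{-a}$, $a>1$, is a basic nonconvex model for scaling laws. Braun, Loureiro, Minh and Imaizumi showed that gradient flow escapes its initialization in time $O(\log d)$, and that its summary statistics then reach accuracy $\varepsilon\gtrsim d^{-(a-1)/2}$ in time $O(\varepsilon^{-2a/(a-1)}\log(1/\varepsilon))$. We determine the escape time up to an additive constant and the convergence time up to a factor $1+o(1)$, at every small accuracy. The convergence time is an explicit multiple of $\varepsilon^{-a/(a-1)}$ for $\varepsilon\gg d^{1-a}$, and of $d^a\log(d^{1-a}/\varepsilon)$ for $\varepsilon\ll d^{1-a}$. We also obtain asymptotic equivalents of the summary statistics, the loss and the mean-squared error, with no upper limit on time. The proofs rest on an identity that diagonalizes the nonlinear flow in the eigenbasis of the Hessian at the minimizer. Finally, we extend these laws to online SGD and identify the step sizes at which label noise destroys them.

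## 1 Introduction

A scaling law predicts how much training is needed to reach a given error. An upper bound cannot make this prediction: one needs the true exponent, its prefactor, and its range of validity. These are known for many linear models. Nonconvex models add two difficulties. The learner must first find the right basin, and the nonlinearity may continue to matter while the weak directions are being learned.

Braun, Loureiro, Minh and Imaizumi [1] studied these questions for the model
$$y=\langle x,w^\star\rangle^2+\sigma\xi,\qquad x\sim\mathcal N(0,Q),\qquad \lambda_i(Q)\propto i^{-a},\quad a>1 .$$
They identified three phases of gradient flow: escape, convergence of two summary statistics, and learning of the spectral tail. Under an assumption on the initialization, their Theorem 1 bounds the length of the first phase by $O(\log d)$. It bounds the length of the second by $O(\varepsilon^{-2a/(a-1)}\log(1/\varepsilon))$ for accuracies $\varepsilon\gtrsim d^{-(a-1)/2}$. Their Theorem 2 describes the mean-squared error (MSE) in the third phase in terms of the state at the end of the second. They leave discrete-time SGD open. This leads to our question:

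> *How long does each phase actually last, and which curve does the error follow?*

### 1.1 Contributions

- **Sharp phase durations.** Theorem 1 halves the exponent of [1], removes the logarithm, and gives the exact prefactor, hence also a matching lower bound. It has no lower restriction on $\varepsilon$, and it locates the escape within a bounded window.
- **Learning curves at all late times.** Theorems 1 and 2 give the summary statistics, the loss and the MSE up to a factor $1+o(1)$. They cover the power-law regime, the crossover and the final exponential decay. The nonlinearity contributes to the overlap at leading order.
- **Online SGD.** Theorem 3 establishes the same laws for SGD, with the same constants and an explicit noise correction. With noisy labels, the loss follows the flow at accuracy $\varepsilon$ exactly when the step size is $o(\varepsilon)$. The summary statistics need a step size $o(\varepsilon^2)$.

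### 1.2 Other related work

**Theory of scaling laws.** Leading-order loss asymptotics under power-law spectra are known for linearized networks [3]. For least-squares SGD, see [4, 5] for scaling laws and [6, 7] for recent exact asymptotics. Beyond least squares, [8] treats a quadratically parameterized linear predictor and [9] treats shallow networks with isotropic inputs.

**Phase retrieval.** Convergence from a random start under isotropic inputs is proved in [10, 11]. The follow-up [2] to [1] analyzes spectral gradient descent under a spiked covariance. We know of no earlier improvement of the bounds of [1].

**Borrowed ideas.** From [1] we take the phase decomposition and the idea that positive correlations push the energy across $1/3$. The escape rate and the coefficient $\Gamma(1-1/a)$ in the MSE also appear there, for idealized dynamics. We use the secular equation of a rank-one update [12] and an inequality of Rio [13], which we iterate in the manner of [14]. Gaussian fluctuations of constant-step SGD are classical in fixed dimension [15].

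### 1.3 Notations

The Euclidean norm and scalar product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\langle v,v'\rangle_Q=v^\top Qv'$. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if the ratio lies between two positive constants. The symbols $o_P$ and $O_P$ refer to the randomness of the SGD samples. With $\zeta$ the Riemann zeta function, we set
$$\gamma=1-1/a,\qquad \beta=8/\zeta(a).$$

## 2 Problem Setup

**Data distribution.** The setting is that of [1]. We have $Q=\mathrm{diag}(\lambda_i)$ with $\lambda_i=i^{-a}/\sum_{j\le d}j^{-a}$, and $w^\star=g/\|g\|_Q$ with $g\sim\mathcal N(0,I_d)$. The noise $\xi$ is an independent standard Gaussian, and $\sigma\ge0$ is fixed. Put
$$Z=\sum_{i\le d}i^{-a}g_i^2,\qquad \sigma_\star^2=\|w^\star\|^2/d .$$

**Model.** The summary statistics are the overlap $u=\langle w,w^\star\rangle_Q$ and the energy $s=\|w\|_Q^2$. We also use $\kappa=(3s-1)/2$. Wick's formula gives the population loss [1, Proposition 1]:
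$$\mathcal L(w)=\mathbb E\big(\langle x,w\rangle^2-\langle x,w^\star\rangle^2\big)^2=3(s-1)^2+4(s-u^2)=\tfrac83+\tfrac43\kappa^2-4u^2. \tag{2.1}$$
Recovery is measured by $\mathrm{MSE}(w)=d^{-1}\min_\pm\|w\mp w^\star\|^2$.

**Optimization.** The initial point $w(0)$ is uniform on $\mathbb S^{d-1}$ and independent of $g$. Gradient flow is $\dot w=-\nabla\mathcal L(w)$. Online SGD starts from $w_0=w(0)$ and uses a fresh sample at each step:
$$w_{k+1}=w_k-4\eta\big(\langle x_k,w_k\rangle^2-y_k\big)\langle x_k,w_k\rangle x_k .$$

## 3 Loss Geometry and Spectral Structure

The proofs for this section are in Appendix A.

### 3.1 One matrix diagonalizes the flow

**Proposition 1.** *Let $H=8Q+16(Qw^\star)(Qw^\star)^\top$. For every $w$,*
$$-\nabla\mathcal L(w)=8Q(uw^\star-\kappa w)=\tfrac12Hw-12sQw=H(su\,w^\star-\kappa w). \tag{3.1}$$
*In particular, $H=\nabla^2\mathcal L(w^\star)=-2\nabla^2\mathcal L(0)$.*

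Thus the same matrix governs escape and convergence. Its eigenmodes interact only through the scalars $s$ and $u$.

We work with the scalar product $\langle v,v'\rangle_*=v^\top Hv'/24$. It satisfies
$$\langle v,w^\star\rangle_*=\langle v,w^\star\rangle_Q,\qquad \tfrac13\|v\|_Q^2\le\|v\|_*^2\le\|v\|_Q^2\le\|v\|^2 .$$
Set $z=w-w^\star$ and
$$m=u-1=\langle z,w^\star\rangle_*,\qquad q=\|z\|_Q^2=3\|z\|_*^2-2m^2,\qquad p=su-\kappa=(2m+q)m-q/2 .$$
Then
$$s-1=2m+q,\qquad -\nabla\mathcal L=H(pw^\star-\kappa z),\qquad \mathcal L=12\|z\|_*^2+12mq+3q^2. \tag{3.2}$$
For $\|z\|_*\le1$ it follows, with absolute constants, that
$$|\kappa-1|\le C\|z\|_*,\qquad |p|\le C\|z\|_*^2,\qquad \mathcal L=12\|z\|_*^2\big(1+O(\|z\|_*)\big). \tag{3.3}$$

### 3.2 Regular instances

Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H$. Choose orthonormal eigenvectors $\phi_j$ with $b_j:=\langle\phi_j,w^\star\rangle\ge0$. We call $(g,w(0))$ **$M$-regular** if no $g_i$ vanishes and, for all $1\le n\le d$,
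$$g_1^2\ge\tfrac1M,\qquad g_n^2\le M\log(2n),\qquad \Big|\sum_{i\le n}(g_i^2-1)\Big|\le Mn^{3/4},\qquad \sum_{i>d-n}g_i^2\ge\tfrac nM, \tag{R1}$$
$$d\langle w(0),\phi_1\rangle^2\ge\tfrac1M,\qquad d\langle w(0),\phi_n\rangle^2\le M\log(2n),\qquad |\langle w(0),g\rangle|\le M. \tag{R2}$$

**Lemma 1.** *The probability that $(g,w(0))$ is $M$-regular tends to $1$ as $M\to\infty$, uniformly in $d$.*

From now on, $M$ is fixed, the instance is $M$-regular, and $d$ is large. Positive constants $c,C$ depend only on $a,M,\sigma$ and on parameters fixed within a proof. Limits are taken along arbitrary sequences of $M$-regular instances. By Lemma 1, our asymptotic equivalences therefore hold in probability in the random model, with no assumption on the initialization.

### 3.3 Two spectral curves

The weights $\nu_j=h_jb_j^2/24$ sum to $\|w^\star\|_*^2=1$. Define
$$B(\theta)=\sum_j\nu_je^{-h_j\theta},\qquad S(\theta)=\frac1d\sum_jb_j^2e^{-h_j\theta}.$$
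Note that $S(0)=\sigma_\star^2$ and $S'=-24B/d$.

**Proposition 2.** *Let $d,\theta\to\infty$ and set $x=\beta\theta/d^a$.*

1. *If $x$ is bounded, then*
$$B(\theta)\sim\frac{(\beta\theta)^{-\gamma}}{3aZ}\int_x^\infty y^{\gamma-1}e^{-y}\,dy,\qquad S(\theta)\sim\sigma_\star^2\int_0^1e^{-xy^{-a}}dy .$$
2. *If $x\to0$, then $S(0)-S(\theta)\sim\sigma_\star^2\,\Gamma(\gamma)\,x^{1/a}$.*
3. *If $x\to\infty$, then $\log(d^{a-1}B(\theta))\sim\log S(\theta)\sim-x$.*

## 4 Main Results: Exact Three-Phase Dynamics

### 4.1 Phases I–II: Escape time and convergence time

Define the escape time
$$T_1=\frac2{h_1}\log\frac1{|\alpha|}=\frac{\log d}{h_1}+O(1),\qquad \alpha=\langle w(0),\phi_1\rangle .$$
Let $T_2(\varepsilon)$ denote either of the following times:

- the first time at which $|u|$ and $s$ are both within $\varepsilon$ of $1$;
- the time from which both stay in $[1-\varepsilon,1]$ forever.

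**Theorem 1 (Phases I and II).** *Gradient flow satisfies the following.*

*(i) For all $t\ge0$, $s(t)\le Ce^{-h_1(T_1-t)}$. For every $\delta>0$ there is $C_\delta$ such that, for large $d$,*
$$\|w(t)-\mathrm{sign}(\alpha)w^\star\|_Q\le\delta\qquad\text{for all }t\ge T_1+C_\delta .$$

*(ii) Let $d,\tau\to\infty$, with no relation between them. At time $T_1+\tau$,*
$$1-|u|\sim B(\tau)+\tfrac32B(2\tau),\qquad 1-s\sim2B(\tau),\qquad \mathcal L\sim12B(2\tau).$$

*(iii) Let $d\to\infty$ and $\varepsilon\to0$, with no relation between them. Then $\tau=T_2(\varepsilon)-T_1$ satisfies*
$$\max\{2B(\tau),\,B(\tau)+\tfrac32B(2\tau)\}\sim\varepsilon .$$
*In particular, with $K_a=\frac{\Gamma(\gamma)}{3a}\max\{2,\,1+3\cdot2^{-1-\gamma}\}$,*
$$T_2(\varepsilon)-T_1\sim\begin{cases}\dfrac{\zeta(a)}8\Big(\dfrac{K_a}{Z\varepsilon}\Big)^{a/(a-1)},&\varepsilon\gg d^{1-a},\\[3mm] \dfrac{\zeta(a)}8\,d^a\log\dfrac{d^{1-a}}\varepsilon,&\varepsilon\ll d^{1-a},\end{cases}$$
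*and $T_2(\varepsilon)-T_1\asymp d^a$ when $\varepsilon\asymp d^{1-a}$.*

**Remark 1.**

- **Comparison with [1, Theorem 1].** Part (i) implies its first two conclusions, after shifting $T_1$ by a constant. Indeed, $s$ then stays near $1$, and $\mathrm{sign}(\alpha)\,w^\top Q^2w^\star$ stays near $\|Qw^\star\|^2\ge c$. Part (iii) sharpens its third conclusion. At $\varepsilon=d^{-(a-1)/2}$, the earlier bound is $O(d^a\log d)$, whereas the true time is of order $d^{a/2}$.
- **The nonlinearity persists.** Linearizing at $w^\star$ would give $1-|u|\sim B(\tau)$. The quadratic correction $\frac32B(2\tau)$ has the same order as long as $\tau=O(d^a)$.
- **The prefactor is random.** It depends on the teacher through $Z$, which has a nondegenerate limit law.

### 4.2 Phase III: Spectral-tail learning

**Theorem 2 (Phase III).** *Let $d,\tau\to\infty$, with no relation between them. At time $T_1+\tau$,*
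$$\mathrm{MSE}\sim S(2\tau),\qquad \sigma_\star^2-\mathrm{MSE}\sim S(0)-S(2\tau).$$

Unlike [1, Theorem 2], these formulas have no additive error and do not involve an unknown intermediate state. The second one resolves the plateau. For example, $\sigma_\star^2-\mathrm{MSE}\asymp\varepsilon^{-1/(a-1)}/d$ at time $T_2(\varepsilon)$ when $d^{1-a}\ll\varepsilon\ll1$.

### 4.3 Online SGD

**Theorem 3 (SGD).** *Let $d\to\infty$ and $\eta\log^5d\to0$. Let $n$ be such that $\tau=n\eta-T_1\to\infty$ and $\tau=O(d^a)$. Set $W=\tau^{-\gamma/2}+\sigma\sqrt\eta$. There is a random vector $G$ such that*
$$\begin{aligned}
1-|u(w_n)|&=B(\tau)+\tfrac32B(2\tau)-\sigma\sqrt\eta\,\langle G,w^\star\rangle_Q+o_P(\tau^{-\gamma})+O_P(\sqrt\eta\,W),\\
1-s(w_n)&=2B(\tau)-2\sigma\sqrt\eta\,\langle G,w^\star\rangle_Q+o_P(\tau^{-\gamma})+O_P(\sqrt\eta\,W),\\
\mathcal L(w_n)&=12B(2\tau)+\tfrac12\sigma^2\eta\,\langle G,HG\rangle+o_P(W^2),\\
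\mathrm{MSE}(w_n)&=(1+o_P(1))\,S(2\tau).
\end{aligned}$$
*The law of $(\langle G,w^\star\rangle_Q,\langle G,HG\rangle)$ is at Lévy–Prokhorov distance $o(1)$ from the law it would have for $G\sim\mathcal N(0,I_d)$.*

**Remark 2.** In this range $B(\tau)\asymp\varepsilon:=\tau^{-\gamma}$. If $\sigma>0$, the loss obeys Theorem 1(ii) if and only if $\eta=o(\varepsilon)$. The summary statistics obey it if and only if $\eta=o(\varepsilon^2)$. If $\sigma=0$, the loss needs no further condition, and $\eta=o(\varepsilon)$ suffices for the summary statistics.

## 5 Proof Outline

Both algorithms commute with $w\mapsto-w$, so we assume $\alpha>0$ in all proofs.

### 5.1 Phase I: Escape along one eigenvector

Near the origin, the flow is $\dot w=Hw/2$ up to a cubic term. The top eigenvalue of $H$ is isolated. Hence $w$ stays close to the reference trajectory started at $\alpha\phi_1$ until time $T_1+O(1)$ (Appendix B).

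### 5.2 Phase II: Entrance and relaxation

Every coordinate of the reference trajectory keeps the sign of the corresponding coordinate of $w^\star$. Together with the decrease of the loss, this brings it near $w^\star$ within bounded time after $T_1$.

In the clock $d\theta=\kappa\,dt$, equation (3.2) then becomes
$$\frac{dz}{d\theta}=-Hz+f\,Hw^\star,\qquad f=p/\kappa\approx-\tfrac32\|z\|_*^2 .$$
The forcing $f$ is negligible in norm. It is not negligible in the overlap, because the fast modes track $f$ and carry almost all the weight $\nu$. This produces the term $\frac32B(2\tau)$ (Appendix C).

### 5.3 Phase III and SGD

The estimates hold mode by mode, so they also control the Euclidean error (Appendix D). For SGD, each mode acquires an additional damped martingale (Appendix E).

## 6 Discussion

**Summary.** One Hessian determines the escape time and the late-time learning curves of the model. In the power-law regime, the convergence time is of order $\varepsilon^{-a/(a-1)}$, with an explicit constant.

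**Limitations.** Identity (3.1) uses Gaussian fourth moments. We do not quantify the $o(1)$ terms. The SGD theorem requires a vanishing step size and $\tau=O(d^a)$.

**Future directions.** It would be interesting to treat step sizes independent of $d$, and to find a substitute for (3.1) for other link functions.

---

Appendix A contains the spectral estimates. Appendices B, C and D treat the three phases of the flow, and Appendix E treats SGD.

## A Proofs for Section 3

**Proof of Proposition 1.** Differentiating (2.1) gives $-\nabla\mathcal L=(4-12s)Qw+8uQw^\star$. The three forms in (3.1) follow from
$$Hw^\star=24Qw^\star,\qquad Hw=8Qw+16uQw^\star,\qquad 24s-16\kappa=8 .$$
The Hessian at $0$ is read from the second form, and the Hessian at $w^\star$ from (3.2)–(3.3). ∎

**Proof of Lemma 1.** For an infinite i.i.d. standard Gaussian sequence, the following hold almost surely:
$$\sup_n\frac{g_n^2}{\log(2n)}<\infty,\qquad \sup_nn^{-3/4}\Big|\sum_{i\le n}(g_i^2-1)\Big|<\infty,\qquad \inf_n\frac1n\sum_{i\le n}g_i^2>0 .$$
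They follow from Borel–Cantelli, the law of the iterated logarithm and the strong law, respectively. This gives (R1), whose last condition uses the reversed vector $(g_d,\dots,g_1)$.

Given $g$, the vector $(\langle w(0),\phi_j\rangle)_j$ has the law of $g'/\|g'\|$ with $g'\sim\mathcal N(0,I_d)$. The variables $\|g'\|^2/d$ are tight in $(0,\infty)$, which gives the first two conditions of (R2). Finally, $\langle w(0),g\rangle\sim\mathcal N(0,1)$. ∎

### A.1 Eigenpairs of the Hessian

Let $\mu_i=\lambda_i(w_i^\star)^2=i^{-a}g_i^2/Z$. These weights sum to $1$. By (R1), $Z\asymp1$, $\mu_1\ge c$ and $\mu_i\le Ci^{-a}\log(2i)$. Put $\chi_j=j^{1-a}\log^2(2j)$.

**Lemma 2.** *(a) We have $h_j\asymp j^{-a}$, $\mathrm{tr}\,H\le24$, $h_1-h_2\ge h_1-8\lambda_1\ge c$ and $b_1\ge c$. Moreover, $0<(\phi_1)_i/w_i^\star\le C$ for all $i$.*

*(b) There is a constant $j_0$ such that, for $j_0\le j\le d$,*
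$$h_j=8\lambda_j(1+O(\chi_j)),\qquad \nu_j=\tfrac13\mu_j(1+O(\chi_j)),\qquad b_j^2=(w_j^\star)^2(1+O(\chi_j)).$$

*Proof.* **Step 1: Secular equation.** The matrix $H/8$ is a positive rank-one update of $Q$. The $\lambda_i$ are distinct and no entry of $Qw^\star$ vanishes. Hence its eigenvalues $x_j=h_j/8$ satisfy $x_1>\lambda_1>x_2>\dots>x_d>\lambda_d$ and are the roots of
$$2\sum_i\frac{\lambda_i\mu_i}{x-\lambda_i}=1,$$
with eigenvectors $\psi_j=(x_j-Q)^{-1}Qw^\star$ [12]. Since $\sum_i\mu_i=1$, this equation is equivalent to
$$\Sigma(x):=\sum_i\frac{x\mu_i}{x-\lambda_i}=\frac32 .$$
Thus $\langle\psi_j,w^\star\rangle=3/(2x_j)$ and $\phi_j=\psi_j/\|\psi_j\|$. Consequently,
$$\frac3{4\nu_j}=x_j\|\psi_j\|^2=\sum_i\frac{x_j\lambda_i\mu_i}{(x_j-\lambda_i)^2}. \tag{A.1}$$

**Step 2: The top eigenpair.** We have $\mathrm{tr}\,H=8+16\sum_i\lambda_i\mu_i\le24$, and interlacing gives $h_j\asymp j^{-a}$. Also $h_1\ge H_{11}=8\lambda_1+16\lambda_1\mu_1$. Therefore $x_1-\lambda_i\asymp1$ for all $i$, and $\|\psi_1\|\asymp1$. Part (a) follows.

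**Step 3: The tail.** For $i\ne j$,
$$|\lambda_i-\lambda_j|\ge\max(\lambda_i,\lambda_j)\frac{|i-j|}{\max(i,j)}\ge\frac{\max(\lambda_i,\lambda_j)}{j+1}.$$
Take $j$ so large that $\mu_j\le1/(2j+2)$, and let $x\in(\lambda_j,\lambda_j(1+\mu_j)]$. Then $x<\lambda_{j-1}$ and $|x-\lambda_i|\ge|\lambda_j-\lambda_i|/2$ for $i\ne j$. Hence
$$\sum_{i\ne j}\frac{x\mu_i}{|x-\lambda_i|}\le C\sum_{i<j/2}\mu_i\Big(\frac ij\Big)^a+C\sum_{\substack{j/2\le i\le2j\\ i\ne j}}\frac{j\mu_i}{|i-j|}+C\sum_{i>2j}\mu_i\le C\chi_j .$$
On this interval, $\Sigma$ goes from $+\infty$ to $1+O(\chi_j)$, which is below $3/2$ for large $j$. So the interval contains $x_j$, and
$$\frac{x_j\mu_j}{x_j-\lambda_j}=\frac32+O(\chi_j).$$
Multiply (A.1) by $\mu_j$. The term $i=j$ becomes $9/4+O(\chi_j)$. The other terms sum to $O(\chi_j)$, because $\mu_j\lambda_i/|x_j-\lambda_i|\le1$. This gives the estimate for $\nu_j$, and $b_j^2=24\nu_j/h_j$ gives the last one. ∎

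### A.2 The spectral curves

**Lemma 3.** *Fix $\iota\in(0,1]$. For large $d$ and all $\theta\ge0$,*
$$c_\iota(1+\theta)^{-\gamma}e^{-(1+\iota)h_d\theta}\le B(\theta)\le C(1+\theta)^{-\gamma},\qquad c_\iota e^{-(1+\iota)h_d\theta}\le S(\theta)\le Ce^{-h_d\theta}, \tag{A.2}$$
$$\mathrm{tr}(He^{-\theta H})\le CB(\theta),\qquad \mathrm{tr}(e^{-\theta H})\le Cd\,S(\theta), \tag{A.3}$$
$$\frac{|B'(\theta)|}{B(\theta)}+\frac{|S'(\theta)|}{S(\theta)}\le C\Big(h_d+\frac1{1+\theta}\Big). \tag{A.4}$$

*Proof.* **Step 1: Upper bounds.** Enlarge $j_0$ so that $b_j^2\asymp g_j^2$ for $j\ge j_0$. For $j<j_0$ we have $b_j^2\le24/h_j\le C$. By (R1), $\sum_{j\le n}b_j^2\le Cn$, which bounds $S$. Summing over dyadic blocks gives
$$\sum_{j\ge n}\nu_j\le Cn^{1-a}. \tag{A.5}$$
Thus $\sum_{h_j\le x}\nu_j\le Cx^\gamma$, and $B(\theta)\le C\int_0^\infty\theta e^{-\theta x}x^\gamma dx\le C\theta^{-\gamma}$. Also $B\le1$.

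**Step 2: Comparison with traces.** We claim that, for all $n\le d$,
$$\sum_{j\ge n}b_j^2\ge c(d-n+1),\qquad \sum_{j\ge n}\nu_j\ge c\sum_{j\ge n}h_j .$$
It suffices to treat $n$ above a large constant. The first inequality is then the last condition of (R1). It implies the second when $n>d/2$, since the $h_j$ involved are comparable. When $n\le d/2$, use $\sum_{n<j\le2n}g_j^2\ge n/2$, which also follows from (R1). Since $e^{-h_j\theta}$ is nondecreasing in $j$, summation by parts gives (A.3).

**Step 3: Lower bounds.** By Lemma 2(b), there is $\iota'>0$ such that $h_j\le(1+\iota)h_d$ for $j\ge(1-\iota')d$. Let
$$n=\big\lceil\min\{(1+\theta)^{1/a},(1-\iota')d\}\big\rceil .$$
For $j\ge n$ we have $h_j\theta\le C+(1+\iota)h_d\theta$. Moreover, $\sum_{j\ge n}h_j\ge c_\iota(1+\theta)^{-\gamma}$ and $d-n\ge c_\iota d$. Keeping only these indices in (A.3) proves the lower bounds in (A.2).

**Step 4: Derivatives.** For $\theta\le1$, both ratios in (A.4) are at most $h_1$. For $\theta\ge1$, log-convexity of $B$ and (A.2) give
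$$\frac\theta2\,\frac{|B'(\theta)|}{B(\theta)}\le\log\frac{B(\theta/2)}{B(\theta)}\le C+2h_d\theta .$$
The same argument applies to $S$. ∎

**Proof of Proposition 2.** (1) Let $J=(\beta\theta)^{1/a}=O(d)$ and fix a small $\iota>0$. The indices $j\le\iota J$ contribute at most $e^{-c\iota^{-a}}B(\theta/2)$ to $B(\theta)$. By (A.5), the indices $j\ge J/\iota$ contribute at most $C\iota^{a-1}J^{1-a}$. For the remaining indices, Lemma 2(b) gives, uniformly,
$$\nu_je^{-h_j\theta}\sim\frac{g_j^2}{3Z}\,j^{-a}e^{-(J/j)^a}.$$
The weights $j^{-a}e^{-(J/j)^a}$ have supremum and total variation $O(J^{-a})$. Summation by parts with (R1) therefore replaces $g_j^2$ by $1$ at a cost $o(J^{1-a})$. Passing to a Riemann integral and letting $\iota\to0$ yields
$$B(\theta)\sim\frac1{3Z}\int_0^dv^{-a}e^{-(J/v)^a}dv .$$
The substitution $y=(J/v)^a$ gives the stated formula.

For $S$, the indices $j\le\iota d$ contribute $O(\iota)$. For the others, $b_j^2\sim\zeta(a)g_j^2/Z\sim\sigma_\star^2g_j^2$, and the same summation applies.

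(2) Integrate $S'=-24B/d$, using $B(v)\sim\Gamma(\gamma)(\beta v)^{-\gamma}/(3aZ)$ for $1\ll v\le\theta$ and $\sigma_\star^2\sim8/(\beta Z)$.

(3) We have $h_d\theta\sim x$. Apply (A.2) with $\iota$ arbitrarily small, together with
$$B(\theta)\le B(d^a)e^{-h_d(\theta-d^a)}\le Cd^{1-a}e^{-h_d\theta}. \qquad∎$$

## B Analysis of Phase I: Escape

Let $\rho=h_1/2$ and $R(t)=\alpha e^{\rho t}=e^{\rho(t-T_1)}$. Let $\bar w$ be the gradient flow started at $\alpha\phi_1$.

**Lemma 4.** *(a) For all $t\ge0$, $\|w(t)\|_*+\|\bar w(t)\|_*\le C\min\{1,R(t)\}$.*

*(b) There are $T_-\in[T_1-C,T_1]$ and $u_0\ge c$ such that $s(\bar w)<1/3$ on $[0,T_-]$ and $u(\bar w(T_-))\ge u_0$.*

*(c) For each fixed $K$, $\sup_{t\le T_1+K}\|w(t)-\bar w(t)\|_*\le C_Kd^{-c}$.*

*Proof.* By (3.1), $\dot w=Hw/2+\mathsf N(w)$ with $\mathsf N(w)=-12\|w\|_Q^2Qw$. Equivalence of $\|\cdot\|_*$ and $\|\cdot\|_Q$ gives
$$\|\mathsf N(w)-\mathsf N(w')\|_*\le C\big(\|w\|_*^2+\|w'\|_*^2\big)\|w-w'\|_* . \tag{B.1}$$

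**Step 1: Size.** By (R2), $\|\bar w(0)\|_*\le\|w(0)\|_*\le K_0\alpha$ for a constant $K_0$. As long as $\|w\|_*\le2K_0R$, Duhamel's formula gives
$$\|w(t)-e^{tH/2}w(0)\|_*\le C\int_0^te^{\rho(t-v)}R(v)^3dv\le CR(t)^3 .$$
The same holds for $\bar w$. Define $T_-$ by $R(T_-)=R_0$, where $R_0$ is a small enough constant. By continuity, the bound $2K_0R$ persists on $[0,T_-]$, and $s(\bar w)<1/3$ there. Moreover,
$$u(\bar w(T_-))=R_0h_1b_1/24+O(R_0^3)\ge c .$$
After $T_-$ we have $R\ge R_0$. Both trajectories remain bounded, since $3(s-1)^2\le\mathcal L$ and $\mathcal L$ is nonincreasing. This proves (a) and (b).

**Step 2: Distance.** Let $\Delta=(h_1-h_2)/2\in[c,\rho]$ and $Y=\|w-\bar w\|_*/R$. The vector $w(0)-\bar w(0)$ has no component on $\phi_1$. Duhamel's formula, (B.1) and (a) therefore give
$$Y(t)\le Ce^{-\Delta t}+C\int_0^tR(v)^2Y(v)\,dv .$$
For $t\le T_1+K$ we have $\int_0^tR^2\le C_K$, so Grönwall's inequality yields
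$$Y(t)\le Ce^{-\Delta t}+C_K\int_0^tR(v)^2e^{-\Delta v}dv\le C_Ke^{-\Delta t}.$$
Hence $\|w-\bar w\|_*\le C_KR(t)e^{-\Delta t}\le C_Ke^{-\Delta T_1}\le C_Kd^{-c}$. ∎

## C Analysis of Phase II

### C.1 Phase IIa: Reaching a neighborhood of the teacher

**Proposition 3.** *For each $\delta>0$ and large $d$, there is $T_1'\in[T_1,T_1+C_\delta]$ such that*
$$\|w(T_1')-w^\star\|_*\le\delta,\qquad |\langle w(T_1'),\phi_j\rangle|\le C_\delta(h_jb_j+d^{-c})\quad\text{for all }j. \tag{C.1}$$

*Proof.* In Steps 1–3, the statistics $u,s,\kappa$ refer to $\bar w$. The ratios $r_i=\bar w_i/w_i^\star$ satisfy
$$\dot r_i=8\lambda_i(u-\kappa r_i),\qquad u=\sum_i\mu_ir_i,\qquad s=\sum_i\mu_ir_i^2 .$$
By Lemma 2(a), $0<r_i(0)\le C\alpha$. No ratio can be the first to vanish, since $u>0$ before that time and variation of constants then keeps it positive. So all $r_i$ remain positive.

**Step 1: Crossing $s=1/3$.** While $\kappa\le0$, all $r_i$ increase, and so does $u$. If $\kappa$ reaches $0$, it does so after $T_-$, and (2.1) gives $\mathcal L\le\frac83-4u_0^2$ from then on. In either case, $u\ge u_0$ for all $t\ge T_-$.

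It follows that $\dot r_1\ge c-Cr_1$, so $r_1\ge c$ for $t\ge T_-+1$. For these times,
$$\dot\kappa=24\sum_i\lambda_i\mu_i(ur_i-\kappa r_i^2)\ge c-C\max(\kappa,0).$$
Since $\kappa\ge-1/2$, there is $T_+\in[T_1,T_1+C]$ such that $\kappa\ge c$ for all $t\ge T_+$.

**Step 2: Bounded ratios.** We have $\dot r_i\le CR+4\lambda_1r_i$ and $\rho-4\lambda_1\ge c$. Hence $r_i\le CR$, and in particular $r_i\le C$ up to $T_+$. After $T_+$, $\dot r_i<0$ whenever $r_i$ exceeds the bounded quantity $u/\kappa$. So $r_i\le C$ for all $i$ and $t$.

**Step 3: Dissipation.** We have $-\dot{\mathcal L}=64\sum_i\lambda_i\mu_i(u-\kappa r_i)^2$. For any $T>0$, this quantity is at most $C/T$ at some $T_1'\in[T_+,T_++T]$. At that time, for any $n\le d$,
$$\|uw^\star-\kappa\bar w\|_Q^2=\sum_i\mu_i(u-\kappa r_i)^2\le\frac{Cn^a}T+C\sum_{i>n}\mu_i .$$
Given $\iota>0$, choose $n$ and then $T$, independently of $d$, so that the right side is at most $\iota^2$.

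Pairing with $w^\star$ gives $u|1-\kappa|\le\iota$. Thus $\kappa$ and $s$ equal $1+O(\iota)$, and $\|\bar w-uw^\star\|_Q=O(\iota)$. Taking norms gives $u=1+O(\iota)$, so $\|\bar w-w^\star\|_Q=O(\iota)$. For small $\iota$, Lemma 4(c) now gives the first bound in (C.1).

**Step 4: Coefficients.** We return to $w$. The last form of (3.1) gives
$$\langle w(t),\phi_j\rangle=e^{-h_j\int_0^t\kappa}\langle w(0),\phi_j\rangle+h_jb_j\int_0^te^{-h_j\int_v^t\kappa}\,s(v)u(v)\,dv .$$
Take $t=T_1'$. Since $\kappa\ge-1/2$ and $|su|\le CR^3$, the last integral is at most $C_\delta$ in absolute value.

For $j=1$, the first term is at most $C_\delta\le C_\delta'h_1b_1$. For $j\ge2$, (R2) and $h_2/h_1\le1-c$ bound it by
$$C_\delta\sqrt{\log(2d)/d}\;d^{h_2/(2h_1)}\le C_\delta'd^{-c}. \qquad∎$$

### C.2 Phase IIb: Exact relaxation

We will use the following inequality, valid for $0\le\ell<1$ and uniformly in $h>0$:
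$$\int_0^\theta he^{-h(\theta-v)}(1+v)^{-\ell}dv\le C_\ell(1+\theta)^{-\ell}. \tag{C.2}$$
Indeed, the range $v\ge\theta/2$ contributes at most $2^\ell(1+\theta)^{-\ell}$. Since $1+v\ge(1+\theta)v/\theta$, the rest contributes at most $h\theta e^{-h\theta/2}(1+\theta)^{-\ell}/(1-\ell)$.

**Proposition 4.** *If $\delta$ is small enough, then $\|z(t)\|_*\le2\delta$ for all $t\ge T_1'$. As $d,\tau\to\infty$, at time $T_1+\tau$,*
$$\|z\|_*^2\sim B(2\tau),\qquad \|z\|^2\sim d\,S(2\tau),$$
$$q=3B(2\tau)+o(B(\tau)),\qquad m=-B(\tau)-\tfrac32B(2\tau)+o(B(\tau)).$$

*Proof.* **Step 1: Change of clock.** While $\|z\|_*\le2\delta$, we have $\kappa\in[1/2,3/2]$. Use $\theta=\int_{T_1'}^t\kappa$ as the time variable, and set $f=p/\kappa$ and $\omega=w(T_1')$. By (3.2),
$$z(\theta)=e^{-\theta H}(\omega-w^\star)+\sum_jI_j(\theta)b_j\phi_j,\qquad I_j(\theta)=\int_0^\theta h_je^{-h_j(\theta-v)}f(v)\,dv. \tag{C.3}$$
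Here $|f|\le C_0\|z\|_*^2$ with $C_0$ absolute. The $*$-norm of the sum is at most $\max_j|I_j|\le4C_0\delta^2<\delta$. Therefore $\|z\|_*$ never reaches $2\delta$, and (C.3) holds for all $\theta\ge0$.

**Step 2: The state at entrance is forgotten.** By (C.1), $\langle\omega,\phi_j\rangle^2\le C(h_jb_j^2+d^{-2c})$. With (A.3) and (A.4), this gives
$$\frac{\langle\omega,e^{-\theta H}\omega\rangle_*}{B(\theta)}+\frac{\langle\omega,e^{-\theta H}\omega\rangle}{d\,S(\theta)}\le C\Big(h_d+\frac1{1+\theta}+d^{-2c}\Big). \tag{C.4}$$
The right side is bounded, and it tends to $0$ as $d,\theta\to\infty$.

**Step 3: Decay of the forcing.** Let $X=\sup_{v\le\theta}(1+v)^{\gamma/2}\|z(v)\|_*$. We use $|f|\le2C_0\delta\|z\|_*$ in (C.3). Then (A.2), (C.4) and (C.2) give
$$X\le C+2C_0C_{\gamma/2}\,\delta X .$$
For small $\delta$, it follows that $\|z(\theta)\|_*^2\le C(1+\theta)^{-\gamma}$.

Next, (3.2) and (3.3) give, again for small $\delta$,
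$$-\frac{d\mathcal L}{d\theta}=\frac{\|H(pw^\star-\kappa z)\|^2}\kappa\ge\frac{24h_d}\kappa\|pw^\star-\kappa z\|_*^2\ge\frac53h_d\,\mathcal L .$$
Apply the polynomial bound at $\theta/10$ and this inequality on $[\theta/10,\theta]$. We obtain
$$|f(\theta)|+\|z(\theta)\|_*^2\le C(1+\theta)^{-\gamma}e^{-\frac32h_d\theta}. \tag{C.5}$$

**Step 4: Response of each mode.** If $h_j\le\frac54h_d$, then
$$|I_j(\theta)|\le Ch_de^{-h_j\theta}\int_0^\infty v^{-\gamma}e^{-h_dv/4}dv\le Ch_d^\gamma e^{-h_j\theta}.$$
Otherwise $h_j\ge\frac98h_d+\frac1{10}h_j$. We then factor out $e^{-\frac98h_d\theta}$ and apply (C.2) with $h=h_j/10$. In both cases,
$$|I_j(\theta)|\le Ch_d^\gamma e^{-h_j\theta}+CF(\theta),\qquad F(\theta)=(1+\theta)^{-\gamma}e^{-\frac98h_d\theta}. \tag{C.6}$$

Now let $d,\theta\to\infty$. By (A.2) with $\iota=1/16$,
$$F(\theta)^2=o(B(2\theta)),\qquad F(\theta)^2=o(S(2\theta)),\qquad F(\theta)\le Ce^{-h_d\theta/16}B(\theta).$$
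Recall that $\|w^\star\|_*=1$ and $\|w^\star\|^2\le Cd$. By (C.4) and (C.6), the term $-e^{-\theta H}w^\star$ dominates (C.3) in both norms. Hence
$$\|z\|_*^2\sim B(2\theta),\qquad \|z\|^2\sim d\,S(2\theta).$$

**Step 5: The overlap.** Pair (C.3) with $w^\star$. Cauchy–Schwarz for the form $\langle\cdot,e^{-\theta H}\cdot\rangle_*$, together with (C.4) and (C.6), gives
$$m=-B(\theta)+o(B(\theta))+\sum_j\nu_jI_j,\qquad \sum_j\nu_j|I_j|\le C\big(h_d^\gamma+e^{-h_d\theta/16}\big)B(\theta).$$
So $m=O(B(\theta))$. The definitions of $q$ and $p$ then give
$$q=3B(2\theta)+o(B(\theta)),\qquad f=-\tfrac32B(2\theta)+o(B(\theta)). \tag{C.7}$$
It remains to show that $\sum_j\nu_jI_j=-\frac32B(2\theta)+o(B(\theta))$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $h_d\theta\to\infty$.* Both $\sum_j\nu_j|I_j|$ and $B(2\theta)\le e^{-h_d\theta}B(\theta)$ are $o(B(\theta))$.

*Case 2: $h_d\theta$ is bounded.* Now $B(\theta)\asymp\theta^{-\gamma}$. By (C.7) and (A.4), $f(v)=-\frac32B(2\theta)+o(\theta^{-\gamma})$ uniformly on $[\theta-\sqrt\theta,\theta]$. Earlier times contribute $O(e^{-h_j\sqrt\theta})$ to $I_j$. Thus, for each fixed $j$,
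$$I_j(\theta)=-\tfrac32B(2\theta)+o(\theta^{-\gamma}).$$
Moreover, $|I_j(\theta)|\le C\theta^{-\gamma}$ for all $j$, by (C.2) and (C.5). The uniform tail bound (A.5) allows us to sum over $j$, which proves the claim.

**Step 6: Return to the original clock.** We have $\theta\asymp\tau$. Let $\Lambda=\min\{1+\theta,1/h_d\}$, which tends to infinity. By (3.3) and (C.5),
$$|\tau-\theta|\le C+C\int_0^\theta\|z(v)\|_*\,dv\le C\Lambda^{1-\gamma/2}.$$
By (A.4), the logarithmic derivatives of $B$ and $S$ are $O(1/\Lambda)$ at times comparable to $\theta$. Replacing $\theta$ by $\tau$ therefore changes $B(\theta)$, $B(2\theta)$ and $S(2\theta)$ by a factor $1+o(1)$. ∎

### C.3 Proof of Theorem 1

Part (i) follows from Lemma 4(a), Proposition 3 and the first claim of Proposition 4. Part (ii) follows from Proposition 4, using $1-u=-m$, $1-s=-2m-q$ and (3.3).

For (iii), let $\mathcal E=\max\{|1-|u||,|1-s|\}$. If $\mathcal E\le\varepsilon$, then $\mathcal L\le C\varepsilon$. For each large fixed $\tau_0$, part (ii) and (A.2) bound the loss at $T_1+\tau_0$ from below, independently of $d$. Since the loss is nonincreasing, $\tau=T_2(\varepsilon)-T_1\to\infty$.

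By (ii), $1-|u|$ and $1-s$ are positive after $T_1+C$, and they tend to zero. Under either definition, $T_2(\varepsilon)$ is therefore finite, and $\mathcal E=\varepsilon$ at that time. Applying (ii) there gives the first claim of (iii).

Finally, pass to a subsequence along which $\beta\tau/d^a$ has a limit in $[0,\infty]$. By Proposition 2, the limit is zero, finite and positive, or infinite exactly when $\varepsilon\gg d^{1-a}$, $\varepsilon\asymp d^{1-a}$, or $\varepsilon\ll d^{1-a}$, respectively. In the first case, $\varepsilon\sim K_a(\beta\tau)^{-\gamma}/Z$. In the last, $\log(d^{a-1}\varepsilon)\sim-\beta\tau/d^a$. Solving for $\tau$ completes the proof. ∎

## D Phase III: Scaling Laws for the MSE

**Proof of Theorem 2.** By (3.1) and (3.2),
$$\frac d{dt}\|z\|^2=48\langle z,su\,w^\star-\kappa w\rangle_*=48\big(pm-\kappa\|z\|_*^2\big).$$
The middle expression is $O(\|w\|_*)$. By Lemma 4(a), its integral up to $T_1+\tau_0$ is bounded for each fixed $\tau_0$. By Proposition 4, the last expression equals $-48B(2v)(1+o(1))$ at time $T_1+v$, as $d,v\to\infty$.

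Condition (R2) gives $\|w(0)-w^\star\|^2=\|w^\star\|^2+O(1)$, and (A.2) gives $\int_0^\tau B(2v)\,dv\to\infty$. Hence, at time $T_1+\tau$,
$$\|w^\star\|^2-\|z\|^2\sim48\int_0^\tau B(2v)\,dv=d\big(S(0)-S(2\tau)\big).$$
In particular, $\|z\|<\|w^\star\|$. This forces $\langle w,w^\star\rangle>0$, so $\mathrm{MSE}=\|z\|^2/d$. The display and Proposition 4 now give both claims. ∎

## E Analysis of Online SGD

Let $\mathcal F_k$ be generated by the samples used before step $k$.

### E.1 Damped recursions

**Lemma 5.** *Let $r\ge2$, $0<h\le24$ and $\eta\le1/36$. Let $\kappa_k\in[1/2,3/2]$ be $\mathcal F_k$-measurable, and let $A_k=A(1+k\eta)^{-\ell}+A'$ with $A,A'\ge0$ and $0\le\ell<1$. Suppose $Y_0=0$.*

*(a) If $Y_{k+1}=(1-\eta\kappa_kh)Y_k+\eta hf_k$ and $\|f_k\|_{L^r}\le A_k$, then $\|Y_k\|_{L^r}\le C_\ell A_k$.*

*(b) If $Y_{k+1}=(1-\eta\kappa_kh)Y_k+\eta\sqrt h\,f_k$, where $f_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[f_k\mid\mathcal F_k]=0$ and $\|f_k\|_{L^r}^2\le A_k$, then $\|Y_k\|_{L^r}^2\le C_\ell\,r\eta A_k$.*

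*Proof.* Comparison with the integral in (C.2) gives
$$\sum_{l<k}\eta h(1-\eta h/2)^{k-1-l}A_l\le C_\ell A_k .$$
With the triangle inequality, this proves (a). For (b), we use Rio's inequality [13]: if $r\ge2$ and $\mathbb E[X'\mid X]=0$, then $\|X+X'\|_{L^r}^2\le\|X\|_{L^r}^2+(r-1)\|X'\|_{L^r}^2$. It gives
$$\|Y_{k+1}\|_{L^r}^2\le(1-\eta h/2)\|Y_k\|_{L^r}^2+r\eta^2hA_k,$$
and iteration completes the proof. ∎

### E.2 Proof of Theorem 3

Fix a small $\delta$. Take $T_1'$ from Proposition 3 with $\delta/2$ in place of $\delta$, and let $n_0=\lceil T_1'/\eta\rceil$.

**Step 1: Escape.** Put $R_k=R(k\eta)$ and $Y_k=\|w_k-w(k\eta)\|_*/R_k$. Let $k_0$ be the first $k$ with $Y_k>1$. For $k<n_0\wedge k_0$, we have $\|w_k\|_*\le CR_k\le C$. Hölder's inequality and $\mathrm{tr}\,Q=1$ then give
$$\mathbb E\big[\|w_{k+1}-w_k\|^2\mid\mathcal F_k\big]\le C\eta^2R_k^2. \tag{E.1}$$
By (B.1), a population gradient step multiplies the $*$-distance between $w_k$ and $w(k\eta)$ by at most $1+\eta\rho+C\eta R_k^2$. The one-step discretization error of the flow is $O(\eta^2R_k)$. Since $R_{k+1}\ge(1+\eta\rho)R_k$,
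$$\mathbb E[Y_{k+1}^2\mid\mathcal F_k]\le(1+C\eta R_k^2)Y_k^2+C\eta^2 .$$
We have $\sum_{k<n_0}\eta(R_k+R_k^2)\le C$. Hence $\mathbb EY_{n_0\wedge k_0}^2\le C\eta\log d\to0$, and (E.1) gives $\mathbb E\|w_{n_0\wedge k_0}\|\le C$. With probability at least $1-C/D-o(1)$, it follows that
$$\|w_{n_0}-w^\star\|_*\le\delta,\qquad \|w_{n_0}\|\le D .$$
It suffices to argue conditionally on $\mathcal F_{n_0}$, on this event, for each fixed $D$. We shift indices so that $n_0$ becomes $0$. Then $n\eta=\tau+O(1)$.

**Step 2: Decomposition.** With $z_k=w_k-w^\star$, equation (3.2) gives
$$z_{k+1}=(I-\eta\kappa_kH)z_k+\eta p_kHw^\star+\eta(\sigma U_k+U_k'). \tag{E.2}$$
Here $U_k=4\xi_k\langle x_k,w^\star\rangle x_k$ has covariance $2H$, by Wick's formula. The vector $U_k'$ is
$$4\langle x_k,z_k\rangle\big(\sigma\xi_k-\langle x_k,w_k+w^\star\rangle\langle x_k,w_k\rangle\big)x_k$$
minus its conditional mean.

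From the first time that $\|z_k\|_*>3\delta$, we continue (E.2) with $\kappa_k=1$, $p_k=0$ and $U_k'=0$. We work with this modified process. At all times,
$$|\kappa_k-1|\le C\min\{\|z_k\|_*,3\delta\}\le\tfrac12,\qquad |p_k|\le C\|z_k\|_*\min\{\|z_k\|_*,3\delta\},$$
with $C$ absolute. A second subscript $j$ denotes the coefficient on $\phi_j$. Since $\mathrm{Var}\langle x,\phi_j\rangle\le h_j/8$, Hölder's inequality and Gaussian moment bounds give
$$\|U_{k,j}\|_{L^r}\le Cr^2\sqrt{h_j},\qquad \mathbb E\big[|U_{k,j}'|^r\mid\mathcal F_k\big]^{1/r}\le Cr^2\sqrt{h_j}\min\{\|z_k\|_*,3\delta\}. \tag{E.3}$$

Let $\Pi_k=\prod_{l<k}(I-\eta\kappa_lH)$. Then
$$z_k=\Pi_kz_0+\sum_jI_{k,j}b_j\phi_j+N_k, \tag{E.4}$$
where $I_{0,j}=0$, $N_0=0$, and
$$I_{k+1,j}=(1-\eta\kappa_kh_j)I_{k,j}+\eta h_jp_k,\qquad N_{k+1}=(I-\eta\kappa_kH)N_k+\eta(\sigma U_k+U_k').$$
Below, we pass from moments of coefficients to moments of $*$-norms by Minkowski's inequality in $L^{r/2}$, using $\sum_j\nu_j=1$ and $\sum_jh_j\le24$.

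**Step 3: Confinement.** Take $r=2\log(nd)$. Since $n\le Cd^a/\eta$, we have $\eta r^5\to0$. Lemma 5(b), (E.3) and Markov's inequality give
$$\mathbb P\Big(\max_{k\le n}\|N_k\|_*>\delta\Big)\le n\,(Cr^5\eta/\delta^2)^{r/2}\to0 .$$
Also $\|\Pi_kz_0\|_*\le\delta$ and $|I_{k,j}|\le2\sup_l|p_l|\le\delta$. By (E.4), the modified process agrees with SGD up to step $n$ with probability $1-o(1)$.

**Step 4: Moments.** Let $W_k=(1+k\eta)^{-\gamma/2}+\sigma\sqrt\eta$ and
$$X=\max_{k\le n}\,(\mathbb E\|z_k\|_*^4)^{1/4}/W_k<\infty .$$
We have $\|\Pi_kw^\star\|_*^2\le B(k\eta)$ and $\|\Pi_kw_0\|_*^2\le CD^2/(1+k\eta)$. Lemma 5 with $r=4$ gives
$$X\le C_D+C\delta X+C\sqrt\eta\,X,$$
where $C$ does not depend on $\delta$. Hence $X=O(1)$, and so $\|p_k\|_{L^2}\le CW_k^2$. By Lemma 5(a),
$$\|I_{k,j}\|_{L^2}\le CW_k^2. \tag{E.5}$$

Define $G_0=0$, $G_{k+1}=(I-\eta H)G_k+\sqrt\eta\,U_k$, and $G=G_n$. Lemma 5(b) gives $\|G_{k,j}\|_{L^4}\le C$. The difference $N_k'=N_k-\sigma\sqrt\eta\,G_k$ satisfies
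$$N_{k+1}'=(I-\eta\kappa_kH)N_k'+\eta H(1-\kappa_k)\sigma\sqrt\eta\,G_k+\eta U_k' .$$
We apply Lemma 5(a) to the first forcing term, using $\|1-\kappa_k\|_{L^4}\le CW_k$, and Lemma 5(b) to the second. This gives
$$\|N_{k,j}'\|_{L^2}\le C\sqrt\eta\,W_k. \tag{E.6}$$

**Step 5: The law of $G$.** The coefficients $G_{n,j}$ are centered and uncorrelated, with variances
$$\frac{1-(1-\eta h_j)^{2n}}{1-\eta h_j/2}\le2 .$$
For fixed $j$, the variance tends to $1$. Moreover, $G_{n,j}$ is a sum of independent terms whose fourth moments add up to $O(\eta)$. By Lyapunov's theorem, any fixed number $J$ of leading coefficients converge jointly to independent standard Gaussians.

The remaining part of $G$ has expected squared $*$-norm $O(J^{1-a})$, and so does that of a standard Gaussian vector. The two statistics in the theorem equal $\langle G,w^\star\rangle_*$ and $24\|G\|_*^2$. Letting $J\to\infty$ proves the claim about their law.

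**Step 6: Loss and MSE.** Let $k\le n$ be any sequence with $k\eta\sim\tau$. Then
$$\mathbb E\Big|\eta\sum_{l<k}(\kappa_l-1)\Big|\le C\eta\sum_{l<k}W_l=o(\tau).$$
The eigenvalue of $\Pi_k$ on $\phi_j$ is therefore, uniformly in $j$,
$$e^{-h_j\tau(1+o_P(1))}=e^{-h_j\tau}+o_P(1)\,e^{-h_j\tau/4}. \tag{E.7}$$
Combining (E.4)–(E.7) with $\|\Pi_kw_0\|_*=O(\tau^{-1/2})$ gives
$$\big\|z_k+e^{-\tau H}w^\star-\sigma\sqrt\eta\,G_k\big\|_*=o_P(W). \tag{E.8}$$
The centered variable $\langle e^{-\tau H}w^\star,G\rangle_*$ has variance at most $|B'(2\tau)|=o(\tau^{-\gamma})$. Expanding $\|z_n\|_*^2$ and using (3.3) proves the formula for the loss.

The same coefficient bounds give $\|z_n+e^{-\tau H}w^\star\|=o_P(\sqrt d)$. The function $\sqrt{d\,\mathrm{MSE}}$ is $1$-Lipschitz, and it equals $\sqrt{d\,S(2\tau)}\asymp\sqrt d$ at $(I-e^{-\tau H})w^\star$. This proves the formula for the MSE.

**Step 7: Summary statistics.** Cauchy–Schwarz for the form $\langle\cdot,\Pi_n\cdot\rangle_*$ gives $|\langle\Pi_nw_0,w^\star\rangle_*|\le C\tau^{-(1+\gamma)/2}=o(\tau^{-\gamma})$. By (E.4), (E.6) and (E.7),
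$$m_n=-B(\tau)+\sum_j\nu_jI_{n,j}+\sigma\sqrt\eta\,\langle G,w^\star\rangle_Q+o_P(\tau^{-\gamma})+O_P(\sqrt\eta\,W).$$
Since $1-u=-m$ and $1-s=-2m-q$, it remains to show that $q_n=3B(2\tau)$ and $\sum_j\nu_jI_{n,j}=-\frac32B(2\tau)$, up to errors of this size. We again pass to subsequences.

*Case 1: $\sigma^2\eta\ge c\tau^{-\gamma}$.* The quantities $q_n$, $\sum_j\nu_jI_{n,j}$ and $B(2\tau)$ are all $O_P(W^2)=O_P(\sqrt\eta\,W)$, so both claims hold.

*Case 2: $\sigma^2\eta=o(\tau^{-\gamma})$.* Set $P=-\frac32B(2\tau)$. For any sequence $k$ with $0\le(n-k)\eta\le\sqrt\tau$, (E.8) gives
$$m_k=o_P(\tau^{-\gamma/2}),\qquad q_k=3B(2\tau)+o_P(\tau^{-\gamma}),\qquad p_k-\kappa_kP=o_P(\tau^{-\gamma}).$$
The variables $\tau^\gamma(p_k-\kappa_kP)$ are bounded in $L^2$. Hence $\mathbb E|p_k-\kappa_kP|=o(\tau^{-\gamma})$ uniformly over this window. Now
$$I_{k+1,j}-P=(1-\eta\kappa_kh_j)(I_{k,j}-P)+\eta h_j(p_k-\kappa_kP).$$
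Iterating over the window yields $\mathbb E|I_{n,j}-P|\le Ce^{-h_j\sqrt\tau/3}+o(\tau^{-\gamma})$. For each fixed $j$, this is $o(\tau^{-\gamma})$. The bounds (E.5) and (A.5) control the remaining indices, so $\sum_j\nu_jI_{n,j}=P+o_P(\tau^{-\gamma})$. ∎
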